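# The Price of Misspecification in Policy Learning from Active Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing policies for AI models are learned from pairwise preferences that need not follow a Bradley–Terry–Luce (BTL) model, and are evaluated through the scores of the closest BTL model. In this paper, we determine how many actively chosen comparisons this requires. Consider $K$ arms, $N\ge 8K^3$ policies, arbitrary preference probabilities in $[\delta,1-\delta]$, and a preliminary score estimate with error $o(T^{-1/4})$. As the budget $T$ grows, the minimax regret is, up to absolute constants,

$$\sqrt{\Big(K\log\frac1\delta+\min\Big\{\frac{K^2}{\delta},\frac1{\delta^2}\Big\}\Big)\frac{\log N}{T}}.$$

The previous upper bound was exponential in $K$. The rate shows that misspecification has a polynomial price. We attain it with an explicit sampling rule that never estimates the individual preference probabilities. When these probabilities can be learned, we also identify the exact leading constant for large policy classes. Finally, we show that sampling pairs in proportion to their variance can be polynomially worse than uniform sampling.

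## 1 Introduction

A prompt router sends each query to the language model expected to answer it best. Its training signal usually consists of pairwise comparisons by human or LLM judges. These labels are costly, and they rarely follow the BTL model exactly: judges lapse, and aggregate preferences can be cyclic. A common remedy is to define scores through the Kullback–Leibler projection of the true preferences onto the BTL family.

Roy, Ren and Yu (2026) posed the resulting design problem. An experimenter sees $T$ contexts, requests one comparison for each, and then selects a policy whose value is its expected projected score. They sample pairs in proportion to the variance of the outcome, and prove upper and lower regret bounds of order $T^{-1/2}$. However, the two bounds differ by a factor exponential in $K$. Since uniform sampling also attains the order $T^{-1/2}$, the motivating questions are hidden in that factor. How many comparisons are needed, which pairs should be compared, and what does misspecification cost?

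We answer these questions for the projection with uniform pair weights. The budget needed for a small regret $r$ is of order $\Lambda\log N/r^2$, where

$$\Lambda=K\log(1/\delta)+\min\{K^2/\delta,\ \delta^{-2}\}.\tag{1}$$

The table compares $\Lambda$ with the corresponding factors that we prove in other settings.

| Preferences | Sampling rule | Budget factor |
|---|---|---|
| Arbitrary | Optimal (Algorithm 1) | $\asymp\Lambda$ |
| BTL | Algorithm 1 | $\lesssim(K+1/\delta)\log^2(1/\delta)$ |
| BTL | Uniform | $\gtrsim K/\delta$ |
| BTL | Proportional to variance | $\gtrsim K/\delta^2$ |

When $K\asymp1/\delta$, misspecification nearly squares the budget factor. When $K\ge\delta^{-2}$, it costs at most a logarithm.

### 1.1 Prior Art

The contextual projection and its influence function are due to Li and Li (2025). Our bias correction is the one that Roy et al. (2026) built from their work. It follows the doubly robust approach to policy learning of Athey and Wager (2021) and Zhou et al. (2023). For numerical rewards, Kato et al. (2024) give adaptive designs with variance-dependent regret bounds, but not the exact constant.

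For estimating ranking scores, Frauen et al. (2026) derive an A-optimal design that weights each pair by its noise and its influence. Sargent et al. (2026) study adaptive data collection for best-fitting BTL scores. The principle of weighting by influence is therefore known. Our question is how large the optimized variance can be, and whether any adaptive experiment can do better.

Most error bounds for BTL scores assume that the model is correct (Shah et al., 2016; Bong and Rinaldo, 2022; Han et al., 2026; Yang and Ma, 2026). Heckel et al. (2019) show that parametric assumptions save only logarithmic factors in active ranking when $\delta$ is a constant. For policy learning, we find a polynomial saving as $\delta\to0$.

We use exponential weights over policies (Auer et al., 2002), with exploration chosen to control the variance term (Lattimore and Szepesvári, 2020). One component of our sampling rule resembles the rank-based links of Liben-Nowell et al. (2005). Our lower bound plants a good policy among random ones, as in Ito (2024) and Chase et al. (2025), and uses a Hölder argument in the spirit of Arimoto (1973). Taking $T\to\infty$ and then $N\to\infty$ to obtain an exact constant goes back to Cesa-Bianchi et al. (1997).

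### 1.2 Our Contributions

- We determine the minimax regret under arbitrary preferences for all $K$ and $\delta$, with no logarithmic gap (Theorem 1). The proof rests on dimension-free estimates for the projection (Lemma 1), which to our knowledge are new.
- We give an explicit strategy with a finite-sample guarantee (Theorem 3). It needs an estimate of only the $K$ scores. The $\binom K2$ preference probabilities may be impossible to learn.
- We identify the instance-dependent variance that governs the problem and its exact constant (Theorems 2 and 4). We also show that uniform and variance-proportional sampling lose polynomial factors (Proposition 1).

### 1.3 Roadmap

Section 2 states the problem and Section 3 describes the strategy. Section 4 gives the lower and upper bounds. Section 5 draws consequences for language model evaluation, and Section 6 discusses limitations. Proofs are completed in the appendix.

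### 1.4 Notation

We write $[K]=\{1,\dots,K\}$, $\sigma(t)=1/(1+e^{-t})$, and $\mathbf 1_a$ for the $a$-th coordinate vector. For $y\in\mathbb R^K$, let $\operatorname{osc}(y)=\max_ay_a-\min_ay_a$. For a distribution $\nu$ on $[K]$, let $\operatorname{Var}_\nu(y)$ be the variance of $y_a$ when $a\sim\nu$. The symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve only absolute constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with the other parameters fixed.

## 2 Preliminaries

### 2.1 Problem Setup

Fix $K\ge2$ and $0<\delta\le1/4$. Let $\mathcal M_\delta$ be the set of matrices with $m_{ab}+m_{ba}=1$ and $m_{ab}\in[\delta,1-\delta]$. Here $m_{ab}$ is the probability that arm $a$ beats arm $b$, and $v_{ab}=m_{ab}(1-m_{ab})$. No transitivity is assumed.

The projection $\theta(m)$ is the unique vector with coordinate sum zero that satisfies

$$\sum_{b}\sigma(\theta_a-\theta_b)=\sum_b m_{ab},\qquad a\in[K].\tag{2}$$

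It exists because all $m_{ab}$ are positive (Ford, 1957). Let $\Theta_\delta=\theta(\mathcal M_\delta)$. A model $P$ consists of a law for the context $X\in\chi$ and a preference matrix $m(x)$ for each context. We write $\theta^*(x)=\theta(m(x))$.

### 2.2 Experimentation and Regret of a Policy

In round $t\le T$, the experimenter observes an independent context $X_t$. It selects a pair $(a_t,b_t)$ using all available information and observes the indicator $Y_t$ that $a_t$ wins. It finally outputs a policy $\hat\pi$ in a given class $\Pi$ of maps $\chi\to[K]$. Randomization is allowed. The value and regret are

$$Q(\pi)=\mathbb E\,\theta^*_{\pi(X)}(X),\qquad R(\hat\pi;P)=\sup_{\pi\in\Pi}Q(\pi)-Q(\hat\pi).$$

The regret does not depend on the normalization of the scores.

### 2.3 Influence of a Comparison

For $z\in\mathbb R^K$, define

$$c_{ab}=\sigma'(z_a-z_b),\quad D_a=\sum_{b\in[K]}c_{ab},\quad L=\operatorname{Diag}(D)-c,\quad u_{ab}=L^+(\mathbf 1_a-\mathbf 1_b),$$

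where $L^+$ is the pseudoinverse. The sum $D_a$ includes $c_{aa}=1/4$. By the implicit function theorem, $\theta(m)$ is smooth. Its derivative in $m_{ab}$, $a<b$, is $u_{ab}$ evaluated at $z=\theta(m)$. At this $z$, set

$$S(m,\nu)=\sum_{a<b}\sqrt{v_{ab}\operatorname{Var}_\nu(u_{ab})},\qquad V(m)=\max_\nu\big\{\operatorname{Var}_\nu(\theta(m))+S(m,\nu)^2\big\}.\tag{3}$$

The function $V$ is positive and continuous on $\mathcal M_\delta$. We write $V_P=\mathbb E\,V(m(X))$.

## 3 Optimal Active Preference Learning Strategy

### 3.1 Influence-weighted Adaptive Sampling

A comparison moves the scores of its two arms directly, and it also stretches the whole score scale. We separate these effects by writing

$$u_{ab}=\frac{\mathbf 1_a}{D_a}-\frac{\mathbf 1_b}{D_b}+\varphi_{ab},\qquad r_{ab}=\operatorname{osc}(\varphi_{ab}).\tag{4}$$

Given scores $z$ and a distribution $\nu$ on arms, relabel the arms so that $z_1\le\dots\le z_K$, and put $\beta_a=\nu_a/D_a^2$. Define three distributions on pairs $a<b$ by

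$$w^{(0)}_{ab}\propto1,\qquad w^{(1)}_{ab}\propto\frac{\beta_a+\beta_b}{K^{-2}+\sum_{k=a}^b\beta_k},\qquad w^{(2)}_{ab}\propto r_{ab}.\tag{5}$$

If all $r_{ab}$ vanish, take $w^{(2)}$ uniform. Our sampling rule $w(z,\nu)$ is the average of these three distributions.

### 3.2 Robust Recommendation via Bias-Corrected Scores

Let $p$ be any preference matrix with $\theta(p)=z$. After drawing $(a,b)$ from a distribution $w$ and observing $Y$, form the vector

$$\Gamma=z+\frac{Y-p_{ab}}{w_{ab}}\,u_{ab}.\tag{6}$$

**Algorithm 1.** The inputs are a finite class $\Pi$, a preliminary score function $z:\chi\to\Theta_\delta$, and $\eta>0$. For $t=1,\dots,T$:

1. Set $\mu_t(\pi)\propto\exp\{\eta\sum_{l<t}\Gamma_l(\pi(X_l))\}$.
2. Observe $X_t$, and let $\nu_t$ be the law of $\pi(X_t)$ under $\pi\sim\mu_t$.
3. Draw a pair from $w(z(X_t),\nu_t)$. Compute $\Gamma_t$ from (6) with $z=z(X_t)$ and $p_{ab}=\sigma(z_a-z_b)$.

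Output $\hat\pi$ drawn from $T^{-1}\sum_t\mu_t$.

When the preference probabilities themselves can be estimated, the following variant optimizes the constant.

**Algorithm 2.** The inputs are $\Pi$ and an estimate $\hat m:\chi\to\mathcal M_\delta$. Let

$$F(m,\nu,w)=\operatorname{Var}_\nu(\theta(m))+\sum_{a<b}\frac{v_{ab}\operatorname{Var}_\nu(u_{ab})}{w_{ab}},\qquad\gamma=\frac1{\log T}.$$

At context $x$, sample from a distribution $\hat w(x)$ that minimizes $\max_\nu F(\hat m(x),\nu,w)$ subject to $w_{ab}\ge\gamma/\binom K2$. This is a convex program. Compute $\Gamma_t$ with $p=\hat m(X_t)$ and $z=\theta(p)$. Output a maximizer of $\sum_t\Gamma_t(\pi(X_t))$ over $\Pi$.

## 4 Theoretical Guarantees

We use the following assumptions.

- **(A1) Unconfoundedness.** Given the past, $X_t$ and the selected pair, $Y_t$ is Bernoulli with mean $m_{a_tb_t}(X_t)$.
- **(A2) Positivity.** For every $x$, $m(x)\in\mathcal M_\delta$.
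- **(A3) Score accuracy.** The experimenter has a function $z:\chi\to\Theta_\delta$ with $\mathbb E\operatorname{osc}(z(X)-\theta^*(X))^2\le\epsilon^2$.

We treat preliminary estimates as fixed. Suppose an estimator trained on $n$ uniform comparisons has mean squared error $o(n^{-1/2})$. Then a warm-up that uses a slowly vanishing fraction of the budget gives $\mathbb E\epsilon^2=o(T^{-1/2})$. Section 5 gives an explicit example.

Define the minimax regret

$$\mathfrak R_T(\epsilon)=\sup_{\chi,\ |\Pi|\le N,\ z}\ \inf_{\mathcal A}\ \sup_P\ \mathbb E\,R(\hat\pi;P),$$

where $\mathcal A$ ranges over all adaptive algorithms and $P$ over models satisfying (A1)–(A3).

**Theorem 1 (Minimax regret).** *Let $K\ge2$, $0<\delta\le1/4$ and $N\ge8K^3$. If $T^{1/2}\epsilon_T\to\infty$ and $T^{1/4}\epsilon_T\to0$, then*

$$\sqrt{\Lambda\log N}\ \lesssim\ \liminf_{T\to\infty}\sqrt T\,\mathfrak R_T(\epsilon_T)\ \le\ \limsup_{T\to\infty}\sqrt T\,\mathfrak R_T(\epsilon_T)\ \lesssim\ \sqrt{\Lambda\log N}.$$

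Two lemmas describe the projection. Let $J(z)$ be the number of intervals $[j,j+1)$, $j\in\mathbb Z$, that contain a coordinate of $z$.

**Lemma 1.** *Let $z\in\Theta_\delta$.*

*(a) $D_a\ge\delta K/4$ for every $a$.*

*(b) $\operatorname{osc}(z)\lesssim\delta^{-1/2}$. Hence $J(z)\lesssim\min\{K,\delta^{-1/2}\}$.*

*(c) $\sum_{a<b}r_{ab}\lesssim J(z)/\delta$, and $\sum_{a<b}|u_{ab}(s)-u_{ab}(s')|\lesssim J(z)/\delta$ for all arms $s,s'$.*

*(d) For $m,m'\in\mathcal M_\delta$, with average win rates $\bar m_a=K^{-1}\sum_bm_{ab}$,*
$$\operatorname{osc}(\theta(m)-\theta(m'))\lesssim\delta^{-3/2}\max_a|\bar m_a-\bar m'_a|.$$

By (d), the accuracy assumption of Roy et al. (2026) on all the probabilities implies score accuracy at the same rate.

**Lemma 2.** *Suppose $z\in\Theta_\delta$, all $w_{ab}>0$, and outcomes follow $m\in\mathcal M_\delta$. Then the vector (6) satisfies*

$$\operatorname{osc}(\mathbb E\Gamma-\theta(m))\lesssim\frac{J(z)}{\delta}\operatorname{osc}(z-\theta(m))^2.$$

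### 4.1 Regret Lower Bound

**Theorem 2.** *For $N\ge8K^3$, there are numbers $c_{K,N}\gtrsim1$, with $c_{K,N}\to1$ as $N\to\infty$ for fixed $K$, such that the following holds. Let $\mathcal D$ be a finitely supported law on the interior of $\mathcal M_\delta$. There exist a finite context space, a class of $N$ policies, a model $P_0$ under which $m(X)\sim\mathcal D$, and models $P_1,\dots,P_N$ depending on $T$, such that*

$$\liminf_{T\to\infty}\sqrt T\,\inf_{\mathcal A}\max_{i\in[N]}\mathbb E_{P_i}R(\hat\pi;P_i)\ge c_{K,N}\sqrt{2V_{P_0}\log N}.$$

*All context and preference probabilities of each $P_i$ are within $O(T^{-1/2})$ of those of $P_0$. The algorithm may know the entire family.*

**Step 1: Choice of the models.** Fix $\xi\in(0,1/2]$. For each $m$ in the support of $\mathcal D$, let $\nu_m^*$ attain the maximum in (3). Put $\nu_m=(1-\xi)\nu_m^*+\xi\,\mathrm{Unif}[K]$ and $S_m=S(m,\nu_m)$. For $s\in[K]$, define

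$$g_m(s)=\theta_s(m)-\langle\nu_m,\theta(m)\rangle,\qquad h_{m,ab}(s)=S_m\sqrt{v_{ab}}\ \frac{u_{ab}(s)-\langle\nu_m,u_{ab}\rangle}{\sqrt{\operatorname{Var}_{\nu_m}(u_{ab})}}.$$

A context is $X=(M,A_1,\dots,A_N)$, and the policies are $\pi_i(X)=A_i$. Under $P_0$, we draw $M\sim\mathcal D$ and then draw the $A_j$ independently from $\nu_M$. The preference matrix is $M$.

The model $P_i$ makes two changes of size $\tau=O(T^{-1/2})$. The law of $A_i$ becomes $\nu_M(s)(1+\tau g_M(s))$, and the preference matrix becomes $M+\tau h_M(A_i)$.

**Step 2: Limits of adaptivity.** Averaged over $s\sim\nu_m$, the information $h_{m,ab}(s)^2/v_{ab}$ equals $S_m^2$ for every pair. An algorithm can therefore collect substantially more than the average information about only a few policies. Appendix A.4 turns this observation into Theorem 2.

**Step 3: The hardest preferences.** It remains to maximize $V$.

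**Lemma 3.** *Some matrix $m$ in the interior of $\mathcal M_\delta$ has $V(m)\gtrsim\Lambda$.*

The term $K\log(1/\delta)$ comes from tiers of geometrically decreasing size. The other term comes from a judge who follows a fixed ranking and errs with probability of order $\delta$, as in the noisy sorting model of Braverman and Mossel (2008).

Apply Theorem 2 with $\mathcal D$ concentrated on the matrix of Lemma 3, and take $z\equiv\theta(m)$. The score error is $O(T^{-1/2})$, which is eventually below $\epsilon_T$. This proves the lower bound in Theorem 1.

### 4.2 Regret Upper Bound

**Theorem 3.** *Assume (A1)–(A3) and $|\Pi|\le N$, where $N\ge2$. Let*

$$J=\max_xJ(z(x)),\qquad\Lambda_J=K\log(1/\delta)+\frac{J^2}\delta,\qquad\eta=\min\Big\{\sqrt{\frac{\log N}{\Lambda_JT}},\frac\delta K\Big\}.$$

*For every $T\ge1$, Algorithm 1 satisfies*

$$\mathbb E\,R(\hat\pi;P)\lesssim\sqrt{\frac{\Lambda_J\log N}{T}}+\frac{K\log N}{\delta T}+\frac{J\epsilon^2}{\delta}.$$

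Lemma 1(b) gives $\Lambda_J\lesssim\Lambda$, which proves the upper bound in Theorem 1. If the BTL model holds and $z$ is taken from the same family, then $\operatorname{osc}(z)\le\log(1/\delta)$. This gives the second row of the table in Section 1.

**Step 1: Conservation across cuts.** Sort $z$ increasingly and let

$$\Phi_k=\sum_{a\le k<b}e^{z_a-z_b},\qquad\Phi_0=\Phi_K=0.$$

Call an array $(q_{ab})_{a<b}$ with entries in $[0,1]$ *cut-bounded* if $\sum_{a\le k<b}q_{ab}\le4\Phi_k$ for every $k$. Under misspecification, an individual outcome may be far noisier than the BTL model predicts. However, (2) matches the expected number of upsets across every cut of the ranking. The true second moments are therefore cut-bounded whenever $z$ is close to the true scores.

**Step 2: One design for all cut-bounded noise.** The rule (5) controls all such arrays at once, so it does not need to know $m$.

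**Lemma 4.** *Let $z\in\Theta_\delta$ and $w=w(z,\nu)$. Then $\operatorname{osc}(u_{ab})/w_{ab}\lesssim K/\delta$ for every pair. For every cut-bounded $q$,*

$$\sum_{a<b}\frac{q_{ab}\operatorname{Var}_\nu(u_{ab})}{w_{ab}}\lesssim K\log(1/\delta)+\frac{J(z)^2}{\delta}.$$

*In particular, $V(m)\lesssim\Lambda$ for all $m\in\mathcal M_\delta$.*

**Step 3: From variance to regret.** Exponential weights needs variance control only under its current distribution $\nu_t$. Lemma 4 supplies this, and Lemma 2 controls the bias. Appendix A.7 gives the details.

We next show that the constant in Theorem 2 is attained, and we cover infinite classes. Let $N_H(r)$ be the largest $r$-covering number of $\Pi$ in the distance $\mu(\pi\ne\pi')$, over finitely supported laws $\mu$ on $\chi$. The entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(r^2)}\,dr$.

**Theorem 4.** *Assume (A1), (A2) and $\mathbb E\max_{a,b}|\hat m_{ab}(X)-m_{ab}(X)|^2\le\epsilon_T^2=o(T^{-1/2})$. Uniformly over such models, Algorithm 2 has the following guarantees.*

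*(a) If $|\Pi|\le N$, then $\sqrt T\,\mathbb ER(\hat\pi;P)\le\sqrt{2V_P\log N}+o(1)$.*

*(b) If $\Pi$ is countable and $\log N_H(r)\le Ar^{-\omega}$ for some $A$ and $0<\omega<1/2$, then $\sqrt T\,\mathbb ER(\hat\pi;P)\le C\kappa(\Pi)\sqrt{V_P}+o(1)$.*

Together, Theorems 2 and 4(a) show that $\sqrt{2V_P\log N/T}$ is the exact local minimax regret in the worst case over policy classes, as $T\to\infty$ and then $N\to\infty$.

## 5 Application to Large Language Model Evaluation

In practice, preliminary scores come from a class of reward models. The next result requires that class to contain the projected scores, but places no structure on the preferences beyond positivity. The size of the class enters only at order $1/T$.

**Corollary 1.** *Assume (A1), (A2) and $|\Pi|\le N$. Suppose $\theta^*$ belongs to a known finite class $\mathcal F$ of maps $\chi\to\Theta_\delta$. For every $T\ge2$, a least squares fit on half of the budget, followed by Algorithm 1, achieves*

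$$\mathbb E\,R(\hat\pi;P)\lesssim\sqrt{\frac{\Lambda\log N}T}+\frac{K\log N}{\delta T}+\frac{K\log(2|\mathcal F|)}{\delta^{7/2}T}.$$

Next, consider an arena with one strong model and many comparable weaker ones. A router must learn how much the strong model gains on each prompt. Variance-proportional sampling avoids exactly the comparisons that reveal this gain.

**Proposition 1.** *Let $K\ge3$ and $N\ge2$. There are a class of $N$ policies and BTL models $P_1,\dots,P_N$, satisfying (A2) and within $O(T^{-1/2})$ of a known model $P_0$, with the following property. For every recommendation rule, $\liminf_T\sqrt T\max_i\mathbb E_{P_i}R(\hat\pi;P_i)$ is*

- *$\gtrsim\sqrt{(K/\delta)\log N}$ under uniform sampling;*
- *$\gtrsim\sqrt{(K/\delta^2)\log N}$ under sampling proportional to $v_{ab}$, or to estimates of $v_{ab}$ that are consistent under $P_0$.*

For example, when $\delta=K^{-1/2}$, the optimal budget factor is of order $K\log K$. Uniform sampling needs at least order $K^{3/2}$, and variance-proportional sampling needs at least order $K^2$.

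## 6 Concluding Discussions

Although the projected scores depend on all $\binom K2$ probabilities, the budget for learning a policy grows only linearly in $K$ for fixed $\delta$. Roy et al. (2026) suggest eliminating weak arms as a further refinement. Theorems 2 and 4 show that no such refinement improves the worst-case leading constant for large classes. It may still help for a particular class.

Our lower bounds are asymptotic in $T$, and they use the requirement that the output lie in $\Pi$. We do not claim that the lower-order terms in Theorem 3 are sharp. Algorithm 1 also stores a weight for each policy, and an efficient implementation for large classes remains open.

Finally, we have treated uniform projection weights, and some restriction on the weights is necessary. Suppose they are equal on the edges of a $K$-cycle and zero elsewhere. Take $m_{12}=m_{23}=\delta$, and $m_{a,a+1}=1-\delta$ on the other edges. The projection subtracts a common number smaller than $\delta$ from these probabilities. Since score differences sum to zero around the cycle, $c_{12}=c_{23}\le(1/(2\delta)-1)^{-(K-2)/2}$. The sensitivity of $\theta_1-\theta_2$ to $m_{12}$ is an effective resistance of at least $1/(2c_{12})$, which is exponential in $K$ for $\delta<1/4$. Characterizing the weights that admit polynomial budgets is a natural next question.

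## Appendix A: Proofs and Technical Details

### A.1 Cut Identities

Let $z=\theta(m)$ with $m\in\mathcal M_\delta$, and sort $z$ increasingly. Sum (2) over a set $A$ of arms. The terms with both arms in $A$ contribute $|A|^2/2$ to each side, so

$$\sum_{a\in A,\,b\notin A}m_{ab}=\sum_{a\in A,\,b\notin A}\sigma(z_a-z_b).\tag{7}$$

Since $\sigma(t)\le e^t$,

$$\delta k(K-k)\le\sum_{a\le k<b}m_{ab}\le\Phi_k.\tag{8}$$

Let $H_a=\sum_be^{-|z_a-z_b|}$. The inequalities $e^{-|t|}/4\le\sigma'(t)\le e^{-|t|}$ and the triangle inequality give

$$D_a\le H_a\le4D_a,\qquad H_b\le e^{|z_a-z_b|}H_a.\tag{9}$$

For $1\le k<K$, factoring the sum gives

$$\Phi_k=e^{z_k-z_{k+1}}\sum_{a\le k}e^{z_a-z_k}\sum_{b>k}e^{z_{k+1}-z_b}\le e^{z_k-z_{k+1}}H_kH_{k+1}\le\min(H_k,H_{k+1})^2.\tag{10}$$

### A.2 Proof of Lemma 1

**Part (a).** For $k<K$, put $\alpha_-=\sum_{a\le k}e^{z_a-z_k}\le k$ and $\alpha_+=\sum_{b>k}e^{z_k-z_b}\le K-k$. Their product is $\Phi_k$. By (8), $\alpha_-\ge\delta k$ and $\alpha_+\ge\delta(K-k)$. Thus $H_k=\alpha_-+\alpha_+\ge\delta K$. Also $H_K=1+\Phi_{K-1}\ge\delta K$. Now use (9).

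**Part (b).** Let $G(y)=K^{-1}\#\{b:z_b>y\}$, let $y_0$ be a median of the scores, and put $h=\log(4/\delta)$. For $y\ge y_0$, (8) gives

$$\frac{\delta G(y)}2\le K^{-2}\sum_{z_a\le y<z_b}e^{z_a-z_b}.$$

The terms with $z_a\le y-h$ contribute at most $\delta G(y)/4$. Therefore

$$\frac{\delta G(y)}4\le f_-(y)f_+(y),\qquad f_-(y)=\frac1K\sum_{y-h<z_a\le y}e^{z_a-y},\quad f_+(y)=\frac1K\sum_{z_b>y}e^{y-z_b}.\tag{11}$$

Integrating term by term shows that $\int_y^\infty f_-\le G(y-h)$ and $\int_y^\infty f_+\le G(y)$. By monotonicity of $G$ and Cauchy–Schwarz, for every $l>0$,

$$\frac l2\sqrt{\delta G(y+l)}\le\int_y^{y+l}\sqrt{f_-f_+}\le G(y-h).$$

Set $y_{i+1}=y_i+h+2^{2-i}\delta^{-1/2}$. Applying the last display at $y=y_i+h$ gives $G(y_i)\le4^{-i}$ by induction.

For $i=\lceil h\rceil$, we have $G(y_i)<\delta/4$. By (11), $\delta G(y_i+h)/4\le G(y_i)G(y_i+h)$, which forces $G(y_i+h)=0$. Hence

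$$z_K-y_0\le8\delta^{-1/2}+h(h+2)\lesssim\delta^{-1/2}.$$

The same argument applied to the transpose of $m$ bounds $y_0-z_1$.

**Part (c).** We first prove

$$r_{ab}\le\frac{8e^{|z_a-z_b|}}{H_aH_b}.\tag{12}$$

Write $\varphi=\varphi_{ab}$. By (4), $(L\varphi)_s=c_{sa}/D_a-c_{sb}/D_b$. At a coordinate $s$ where $\varphi$ is largest,

$$\sum_kc_{sk}(\max\varphi-\varphi_k)=(L\varphi)_s\le c_{sa}/D_a.$$

The function $\log\sigma'$ is 1-Lipschitz, so $c_{sk}\ge c_{sa}e^{-|z_a-z_k|}$. Dividing by $c_{sa}$, and arguing likewise at a smallest coordinate, we obtain

$$\sum_ke^{-|z_a-z_k|}(\max\varphi-\varphi_k)\le\frac1{D_a},\qquad\sum_ke^{-|z_b-z_k|}(\varphi_k-\min\varphi)\le\frac1{D_b}.$$

Adding these and using (9) gives

$$r_{ab}\sum_k\min\{e^{-|z_a-z_k|},e^{-|z_b-z_k|}\}\le\frac8{\min(H_a,H_b)}.$$

The sum on the left is at least $e^{-|z_a-z_b|}\max(H_a,H_b)$. This proves (12).

Next we show that every cut-bounded $q$ satisfies

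$$\sum_{a<b}q_{ab}r_{ab}\lesssim J(z).\tag{13}$$

The occupied unit intervals divide the arms into consecutive blocks $I_1,\dots,I_J$, where $J=J(z)$. Let $k_j=\max I_j$ and $k_0=0$. By (9) and (12), $r_{ab}\lesssim H_{k_j}^{-2}$ within $I_j$. By (10) and (12), $r_{k_j,k_j+1}\le8/\Phi_{k_j}$ for $j<J$. Since $\varphi_{ab}+\varphi_{bk}=\varphi_{ak}$, the numbers $r_{ab}$ obey the triangle inequality. Hence, for $a<b$ with $a\in I_i$ and $b\in I_l$,

$$r_{ab}\lesssim\sum_{j=i}^{l}H_{k_j}^{-2}+\sum_{j=i}^{l-1}\Phi_{k_j}^{-1}.$$

Fix $j$. The pairs with $i\le j<l$ have total $q$-mass at most $4\Phi_{k_j}$. A pair with $i\le j\le l$ crosses the cut at $k_{j-1}$, crosses the cut at $k_j$, or lies inside $I_j$. By (9), (10) and $|I_j|\le eH_{k_j}$, such pairs have mass at most

$$4\Phi_{k_{j-1}}+4\Phi_{k_j}+|I_j|^2\lesssim H_{k_j}^2.$$

Each $j$ thus contributes at most a constant, which proves (13).

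By (8), the array $q\equiv\delta$ is cut-bounded. Hence $\sum r_{ab}\lesssim J/\delta$. By (4) and part (a),

$$\sum_{a<b}|u_{ab}(s)-u_{ab}(s')|\le\frac K{D_s}+\frac K{D_{s'}}+\sum_{a<b}r_{ab}\lesssim\frac J\delta.$$

**Part (d).** Let $f=\bar m'-\bar m$, whose coordinates sum to zero. The segment from $m$ to $m'$ lies in $\mathcal M_\delta$. Along it, the derivative of $\theta$ is $KL^+f=\sum_{a<b}(f_a-f_b)u_{ab}$. Parts (b) and (c) bound its oscillation by $C\delta^{-3/2}\|f\|_\infty$. Integrating finishes the proof. ∎

### A.3 Proof of Lemma 2

Write $\theta=\theta(m)$ and $\Delta=\theta-z$. We have $\mathbb E\Gamma=z+\sum_{a<b}u_{ab}(m_{ab}-p_{ab})$. This sum equals $L^+$ applied to the vector of row sums of $m-p$. By (2), we may therefore replace $m_{ab}-p_{ab}$ by

$$\sigma(\theta_a-\theta_b)-\sigma(z_a-z_b)=c_{ab}(\Delta_a-\Delta_b)+e_{ab},\qquad|e_{ab}|\le\operatorname{osc}(\Delta)^2.$$

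The linear terms sum to $L^+L\Delta=\Delta$. Thus $\mathbb E\Gamma-\theta=\sum_{a<b}e_{ab}u_{ab}$, and Lemma 1(c) applies. ∎

### A.4 Proof of Regret Lower Bound (Theorem 2)

Use the models of Section 4.1. The denominator in $h$ is positive because $\nu_m$ has full support and $u_{ab}$ is nonconstant. Since variance is concave in the distribution,

$$U:=\mathbb E\big[\operatorname{Var}_{\nu_M}(\theta(M))+S_M^2\big]\ge(1-\xi)V_{P_0}.$$

Let $n=\lceil K^2/\xi^3\rceil$, suppose $N>n$, and set

$$\ell=\log(N/n),\qquad\tau=(1-\xi)\sqrt{\frac{2\ell}{(1+2\xi)UT}}.$$

For large $T$, all $P_i$ are valid models satisfying (A2). All remainders below are uniform over algorithms.

**The value gap.** Under $P_i$, the value of $\pi_j$ is

$$\mathbb E_0\theta_{A_j}(M)+\tau\,\mathbb E_0\Big[g_M(A_i)\theta_{A_j}(M)+\sum_{a<b}h_{M,ab}(A_i)u_{ab}(A_j)\Big]+O(\tau^2).$$

The first term does not depend on $j$. The coefficient of $\tau$ is zero for $j\ne i$, by conditional independence and centering. It equals $U$ for $j=i$. Every $\pi_j$ with $j\ne i$ therefore has regret at least $\tau U-O(\tau^2)$.

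**Few policies receive excess information.** Define

$$Z_{t,i}=\sum_{l\le t}\frac{h_{M_l,a_lb_l}(A_{l,i})^2}{v_{a_lb_l}(M_l)},\qquad\zeta=(1+2\xi)T\,\mathbb ES_M^2.$$

Fix a set $I$ of $n$ indices, and let $\hat\nu_t$ be the empirical law of $(A_{t,i})_{i\in I}$. For every pair, $h_{m,ab}^2/v_{ab}$ has $\nu_m$-mean $S_m^2$. Whichever pairs are selected, it follows that

$$\frac1n\sum_{i\in I}Z_{T,i}\le\sum_{t\le T}S_{M_t}^2\max_s\frac{\hat\nu_t(s)}{\nu_{M_t}(s)}.$$

Under $P_0$, the summands on the right are bounded and i.i.d. Since $\nu_m\ge\xi/K$,

$$\mathbb E_0\Big[\max_s\Big|\frac{\hat\nu_t(s)}{\nu_{M_t}(s)}-1\Big|\ \Big|\ M_t\Big]\le\Big(\sum_s\frac1{n\nu_{M_t}(s)}\Big)^{1/2}\le\xi.$$

Their mean is thus at most $(1+\xi)\mathbb ES_M^2$. Apply the law of large numbers to each of the finitely many sets $I$. With $P_0$-probability $1-o(1)$, fewer than $n$ indices have $Z_{T,i}>\zeta$. For the events $\mathcal E_i=\{\hat\pi=\pi_i\}\cup\{Z_{T,i}>\zeta\}$, we conclude that

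$$\frac1N\sum_iP_0(\mathcal E_i)\le\frac nN+o(1)=e^{-\ell}+o(1).\tag{14}$$

**Change of measure.** Consider the truncated likelihood ratio

$$\mathcal L_i=\prod_{t\le T}\big(1+\tau g_{M_t}(A_{t,i})\big)\prod_{t:\,Z_{t,i}\le\zeta}\Big(1+\tau h_{M_t,a_tb_t}(A_{t,i})\frac{Y_t-(M_t)_{a_tb_t}}{v_{a_tb_t}(M_t)}\Big).$$

The quantity $Z_{t,i}$ is determined before $Y_t$ is observed, so $\mathbb E_0\mathcal L_i=1$. On the complement of $\mathcal E_i$, $\mathcal L_i$ is the likelihood ratio of the whole experiment under $P_i$ against $P_0$. Taking complements gives $P_i(\mathcal E_i)=\mathbb E_0[\mathcal L_i\mathbf 1_{\mathcal E_i}]$.

Put $\varrho=1/(1-\xi)$. A bounded centered variable $W$ satisfies

$$\mathbb E(1+\tau W)^\varrho\le\exp\{\varrho(\varrho-1)\tau^2\mathbb EW^2/2+O(\tau^3)\}.$$

Apply this conditionally to the factors of $\mathcal L_i$ in chronological order. On every path, the conditional second moments sum to at most $T\,\mathbb E\operatorname{Var}_{\nu_M}(\theta(M))+\zeta\le(1+2\xi)UT$. The resulting supermartingale gives $\mathbb E_0\mathcal L_i^\varrho\le e^{\xi\ell+o(1)}$. Hölder's inequality, applied jointly to the data and a uniform index $i$, and (14) yield

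$$\frac1N\sum_iP_i(\hat\pi=\pi_i)\le(e^{\xi\ell})^{1-\xi}(e^{-\ell})^{\xi}+o(1)=e^{-\xi^2\ell}+o(1).$$

Combining this with the value gap proves the asserted inequality with the constant

$$\frac{(1-\xi)^{3/2}}{\sqrt{1+2\xi}}\,(1-e^{-\xi^2\ell})\sqrt{\frac{\ell}{\log N}}.$$

For $\xi=1/2$ and $N\ge8K^3$, we have $n=8K^2\le N^{5/6}$, so this constant is $\gtrsim1$. For large $N$, the choice $\xi=(\log N)^{-1/3}$ is admissible and makes it tend to one. Let $c_{K,N}$ be the value of the better admissible choice. ∎

### A.5 Proof of Lemma 3

By continuity of $V$, it suffices to find a suitable matrix in $\mathcal M_\delta$.

Suppose distinct arms $a,a'$ have equal scores and $\nu_a=\nu_{a'}$. Then $\mathbf 1_a-\mathbf 1_{a'}$ is an eigenvector of $L$ with eigenvalue $D_a$. For $b\ne a$, this gives $u_{ab}(a)-u_{ab}(a')\ge1/D_a$, and hence

$$\operatorname{Var}_\nu(u_{ab})\ge\frac{\nu_a}{2D_a^2}.\tag{15}$$

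**All ties.** If $m\equiv1/2$ and $\nu$ is uniform, then $D_a=K/4$. By (15), $V(m)\ge K/8$.

**Geometric tiers.** Suppose $\delta\le1/16$ and $K\ge1/\delta$. Let $l=\lfloor\log_4(1/(2\delta))\rfloor$. For $1\le j\le l$, place $n_j=\lfloor4^{-j}K\rfloor\ge2$ arms in tier $j$. Tier 0 contains the remaining arms, of which there are at least $2K/3$. Arms in the same tier tie. An arm in tier $j$ loses to each arm in a lower tier with probability $4^{-j}\ge\delta$.

By symmetry and uniqueness, scores are constant within tiers. For $a$ in tier $j\ge1$, (2) gives

$$D_a\le\sum_b\sigma(z_b-z_a)=\sum_bm_{ba}\le4^{-j}K+\sum_{i\ge j}n_i\le3\cdot4^{-j}K.$$

Give each such arm mass $\nu_a=1/(ln_j)$. Keeping only the pairs with exactly one arm in tier 0, (15) yields

$$S(m,\nu)\gtrsim\sum_{j=1}^l n_jK\,\frac{2^{-j}}{\sqrt{ln_j}\;4^{-j}K}=\sum_{j=1}^l\sqrt{\frac{4^jn_j}{l}}\gtrsim\sqrt{Kl}.$$

Thus $V(m)\gtrsim K\log(1/\delta)$.

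**A noisy ranking.** For $0<p\le1/4$, let $m_{ab}=p$ for all $a<b$. The row sums increase with $a$, so by (2) the scores do too. Let $B(p)=z_K-z_1$. Then $B'(p)=\sum_{a<b}(u_{ab}(K)-u_{ab}(1))$. Taking $\nu$ uniform on $\{1,K\}$ gives

$$V(m)\gtrsim p\,B'(p)^2.\tag{16}$$

First suppose $9\delta K^2\le1$. For $p\le9\delta$, let $\lambda_k=pk(K-k)\le1/4$ and $d_k=z_{k+1}-z_k$. By (7), $\sigma(-d_k)\le\lambda_k$. Thus $d_k\ge\log3$ and $e^{-d_k}\le2\lambda_k$. Each of the two sums in (10) is then at most $3/2$, so $\lambda_k\le\Phi_k\le(9/4)e^{-d_k}$. Therefore

$$\log\frac1{2\lambda_k}\le d_k\le\log\frac9{4\lambda_k}.$$

Summing over $k$ gives $B(\delta)-B(9\delta)\ge(K-1)\log2$.

Now suppose $9\delta K^2>1$, and take $p=\delta$. Summing (7) over the sets $\{1,\dots,k\}$ gives

$$\sum_{a<b}(b-a)\sigma(z_a-z_b)=\delta(K^3-K)/6.$$

Keep only the pairs inside the blocks $I_1,\dots,I_J$ of Appendix A.2. Since $\sigma(-1)>1/4$, convexity gives

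$$4\delta K^3\ge\sum_j(|I_j|^3-|I_j|)\ge K^3/J^2-K.$$

Hence $B(\delta)\ge J-2\ge(13\delta)^{-1/2}-2$. On the other hand, Lemma 1(b) gives $B(A\delta)\le C(A\delta)^{-1/2}$ whenever $A\delta\le1/4$. Choose an absolute constant $A\ge9$ large enough, and then $\delta_0\le1/(4A)$ small enough. For $\delta\le\delta_0$, we obtain $B(\delta)-B(A\delta)\gtrsim\delta^{-1/2}$.

In either case, for $\delta\le\delta_0$, the mean value theorem gives $p\in[\delta,A\delta]$ with $|B'(p)|\gtrsim\min\{K,\delta^{-1/2}\}/\delta$. By (16), $V(m)\gtrsim\min\{K^2/\delta,\delta^{-2}\}$.

**Combining the examples.** If $\delta>\delta_0$, then $\Lambda\asymp K$ and the first example suffices. If $\delta\le\delta_0$ and $K\ge1/\delta$, use the better of the last two. If $\delta\le\delta_0$ and $K<1/\delta$, then $K\log(1/\delta)\le K/\delta\le\min\{K^2/\delta,\delta^{-2}\}$, so the last example suffices. ∎

### A.6 Proof of Lemma 4

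By (4), (5) and Lemma 1,

$$\frac{\operatorname{osc}(u_{ab})}{w_{ab}}\lesssim K^2\Big(\frac1{D_a}+\frac1{D_b}\Big)+\sum_{a'<b'}r_{a'b'}\lesssim\frac K\delta.$$

For the second claim, (4) gives $\operatorname{Var}_\nu(u_{ab})\le2(\beta_a+\beta_b)+r_{ab}^2/2$. We control the first term using $w\ge w^{(1)}/3$ and the second using $w\ge w^{(2)}/3$. Terms with zero numerator are omitted.

Let $Z$ be the normalizing sum of $w^{(1)}$. The inequality $x/(y+x)\le\log((y+x)/y)$ telescopes to give, for each $a$,

$$\sum_{b>a}\frac{\beta_b}{K^{-2}+\sum_{k=a}^b\beta_k}\le\log\Big(1+K^2\sum_k\beta_k\Big)\le\log(1+16/\delta^2).$$

The last step uses Lemma 1(a). The terms with numerator $\beta_a$ are treated in the same way for each fixed $b$. Hence $Z\lesssim K\log(1/\delta)$.

A pair $a<b$ with $a\le k\le b$ crosses the cut at $k-1$ or the cut at $k$. By (9) and (10), these pairs have $q$-mass at most $4(\Phi_{k-1}+\Phi_k)\le128D_k^2$. Therefore

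$$\sum_{a<b}\frac{q_{ab}(\beta_a+\beta_b)}{w^{(1)}_{ab}}\le Z\sum_{a<b}q_{ab}\Big(K^{-2}+\sum_{k=a}^b\beta_k\Big)\le Z\Big(1+128\sum_k\beta_kD_k^2\Big)=129Z.$$

By Lemma 1(c) and (13),

$$\sum_{a<b}\frac{q_{ab}r_{ab}^2}{w^{(2)}_{ab}}=\Big(\sum_{a<b}r_{ab}\Big)\Big(\sum_{a<b}q_{ab}r_{ab}\Big)\lesssim\frac{J(z)^2}\delta.$$

This proves the second claim.

Finally, at $z=\theta(m)$, the array $v_{ab}\le m_{ab}$ is cut-bounded by (8). Cauchy–Schwarz gives $S(m,\nu)^2\le\sum_{a<b}v_{ab}\operatorname{Var}_\nu(u_{ab})/w_{ab}\lesssim\Lambda$. Lemma 1(b) gives $\operatorname{Var}_\nu(z)\lesssim1/\delta$. Hence $V(m)\lesssim\Lambda$. ∎

### A.7 Proof of Regret Upper Bound (Theorem 3)

By Lemmas 1(b) and 4, $\eta\operatorname{osc}(\Gamma_t)\lesssim1$. Consequently,

$$\log\sum_a\nu_t(a)e^{\eta\Gamma_t(a)}\le\eta\langle\nu_t,\Gamma_t\rangle+C\eta^2\operatorname{Var}_{\nu_t}(\Gamma_t).$$

The left side is the increment of the logarithm of the total policy weight. Summing over $t$ gives, for an optimal policy $\pi^*$,

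$$\sum_t\big(\Gamma_t(\pi^*(X_t))-\langle\nu_t,\Gamma_t\rangle\big)\le\frac{\log N}\eta+C\eta\sum_t\operatorname{Var}_{\nu_t}(\Gamma_t).\tag{17}$$

The distribution $\mu_t$ is independent of $X_t$. By Lemma 2, the expectation of the left side is at least $T\,\mathbb ER(\hat\pi;P)-CTJ\epsilon^2/\delta$.

Now condition on the past and on $X_t=x$. Sort the arms by $z=z(x)$, and put $d=\operatorname{osc}(z-\theta^*(x))$. For $a<b$, the second moment $q_{ab}$ of $Y-\sigma(z_a-z_b)$ satisfies

$$q_{ab}\le\min\{1,\ m_{ab}(x)+\sigma(z_a-z_b)\}.$$

If $d\le1$, then (7) applied to $m(x)$ gives $\sum_{a\le k<b}q_{ab}\le(e+1)\Phi_k$, so $q$ is cut-bounded. For arbitrary $d$, the array $\delta q$ is cut-bounded by (8), since $z\in\Theta_\delta$. Lemma 4 therefore bounds the conditional expectation of $\operatorname{Var}_{\nu_t}(\Gamma_t)$ by

$$2\operatorname{Var}_{\nu_t}(z)+2\sum_{a<b}\frac{q_{ab}\operatorname{Var}_{\nu_t}(u_{ab})}{w_{ab}}\lesssim\Lambda_J\Big(1+\frac{d^2}\delta\Big).$$

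Substituting in (17),

$$\mathbb ER(\hat\pi;P)\lesssim\frac{\log N}{\eta T}+\eta\Lambda_J+\Big(\frac{\eta\Lambda_J}\delta+\frac J\delta\Big)\epsilon^2.$$

Since $1\le J\le K$, we have $\eta\Lambda_J/\delta\le\Lambda_J/K\le2J/\delta$. The choice of $\eta$ gives the result. ∎

### A.8 Proof of Theorem 4

**A variance bound for every arm.** We use an equivalence argument of Kiefer–Wolfowitz (1960) type. Fix $x$. The function $F(\hat m(x),\nu,w)$ is continuous, concave in $\nu$ and convex in $w$ on compact convex sets. It therefore has a saddle point $(\hat\nu,\hat w)$, which we choose measurably in $x$.

For any $\nu$, mix the allocation proportional to $\sqrt{\hat v_{ab}\operatorname{Var}_\nu(u_{ab})}$ with the uniform allocation, in proportions $1-\gamma$ and $\gamma$. This shows that the saddle value $F^*$ is at most $V(\hat m(x))/(1-\gamma)$.

Consider the points

$$y_s=\Big(z_s,\ \big(\sqrt{\hat v_{ab}/\hat w_{ab}}\;u_{ab}(s)\big)_{a<b}\Big),\qquad\bar y=\sum_s\hat\nu_sy_s.$$

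Then $F(\hat m(x),\nu,\hat w)=\sum_s\nu_s\|y_s\|^2-\|\sum_s\nu_sy_s\|^2$. Its derivative at the maximizer $\hat\nu$ toward the point mass at $s$ is $\|y_s-\bar y\|^2-F^*$. Hence $\|y_s-\bar y\|^2\le F^*$ for every $s$.

If outcomes followed $\hat m(x)$, then $\|y_s-\bar y\|^2$ would be the second moment of $\Gamma(s)-\langle\hat\nu,\Gamma\rangle$. The true outcome law has density at most $1+d(x)/\delta$ with respect to that law, where $d(x)=\max_{a,b}|\hat m_{ab}(x)-m_{ab}(x)|$. Thus the variables $\psi_t(\pi)=\Gamma_t(\pi(X_t))-\langle\hat\nu(X_t),\Gamma_t\rangle$ satisfy

$$\mathbb E[\psi_t(\pi)^2\mid X_t=x]\le W(x):=\frac{1+d(x)/\delta}{1-\gamma}\,V(\hat m(x)).$$

Uniform continuity of $V$ gives $\mathbb EW(X)=V_P+o(1)$. The variables $\psi_t(\pi)$ are i.i.d. in $t$ and bounded by $O(\log T)$.

The centering does not change the empirical maximizer. Comparing $\hat\pi$ with any fixed policy and using Lemmas 1(d) and 2, we get

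$$\mathbb ER(\hat\pi;P)\le\mathbb E\sup_\pi\frac1T\sum_t\big(\psi_t(\pi)-\mathbb E\psi_t(\pi)\big)+O(\epsilon_T^2).\tag{18}$$

**Part (a).** We use Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2). Take $N$ averages, each of $T$ independent centered variables bounded by $b$ and with average variance at most $s^2$. Their expected maximum is at most

$$\sqrt{2s^2\log N/T}+b\log N/(3T).\tag{19}$$

Applying this to (18) proves (a).

**Part (b).** By symmetrization, the first term on the right of (18) is at most $2\,\mathbb E\sup_\pi T^{-1}\sum_t\varepsilon_t\psi_t(\pi)$, with independent random signs $\varepsilon_t$. Condition on the contexts. Let $\bar W=T^{-1}\sum_tW(X_t)$, and let $\mu$ put mass $W(X_t)/(T\bar W)$ on $X_t$.

The increments $\varepsilon_t(\psi_t(\pi)-\psi_t(\pi'))$ are independent and centered, with average variance at most $4\bar W\mu(\pi\ne\pi')$. Chain along covers of radii $4^{-j}$. Since $W$ is bounded above and below by positive constants, we may stop at a level with $4^j=O(T)$, where the radius is below every atom of $\mu$. Applying (19) at each level bounds the conditional expected supremum by

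$$C\sum_{j\ge1}2^{-j}\sqrt{\frac{\bar W\log N_H(4^{-j})}T}+O(T^{\omega-1}\log T)\le C\kappa(\Pi)\sqrt{\bar W/T}+o(T^{-1/2}).$$

Jensen's inequality finishes the proof. ∎

### A.9 Proofs for Section 5

**Proof of Corollary 1.** In each of the first $\lfloor T/2\rfloor$ rounds, draw $a$ and $b$ independently and uniformly. If they coincide, record a fair coin toss as the outcome. By (2),

$$\mathbb E[Y\mid X,a]=K^{-1}\sum_b\sigma(\theta^*_a(X)-\theta^*_b(X)).$$

Fit this regression by least squares over $\mathcal F$, and call the fitted score function $z$. The regression is correctly specified and takes values in $[0,1]$, so each excess squared loss has variance at most four times its mean. Bernstein's inequality and a union bound give expected mean squared error $\lesssim\log(2|\mathcal F|)/T$.

Replacing the average over $a$ by a maximum costs at most a factor $K$. Lemma 1(d) then gives

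$$\mathbb E\operatorname{osc}(z(X)-\theta^*(X))^2\lesssim\frac{K\log(2|\mathcal F|)}{\delta^3T}.$$

Algorithm 1 does not need to know $\epsilon$. Apply Theorem 3 conditionally on $z$, use Lemma 1(b), and average. ∎

**Proof of Proposition 1.** Let the context be $(A_1,\dots,A_N)$, with independent coordinates uniform on $\{1,2\}$, and let $\pi_i$ select $A_i$. Arms $2,\dots,K$ always tie. Under $P_0$, arm 1 beats every other arm with probability $1-2\delta$. Under $P_i$, this probability is $1-2\delta+\tau$ if $A_i=1$, and $1-2\delta-\tau$ otherwise. All of these are BTL models.

Put $v=2\delta(1-2\delta)\asymp\delta$. Expanding the log odds shows that, under $P_i$, the policy $\pi_i$ beats every other policy by $\tau/(2v)+O(\tau^2)$.

Suppose the fraction of comparisons that involve arm 1 converges in $P_0$-probability to $\phi>0$. Each such comparison adds $1/v$ to every $Z_{t,i}$, and other comparisons add nothing. Thus (14) holds with $\zeta=2\phi T/v$ and $n=1$.

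Repeat the change of measure in Appendix A.4 with $g=0$, $\varrho=2$ and $\tau^2\zeta=(\log N)/2$. The average probability of selecting the best policy is at most $N^{-1/4}+o(1)$. Hence

$$\liminf_T\sqrt T\max_i\mathbb E_{P_i}R(\hat\pi;P_i)\gtrsim\sqrt{\frac{\log N}{v\phi}}.$$

Uniform sampling has $\phi=2/K$. Variance-proportional sampling has $\phi=v/(v+(K-2)/8)\lesssim\delta/K$. Substituting these values proves both claims. ∎
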